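# Immune Clearance Can Improve Bacterial Cancer Therapy: Stable Patterns and a Sharp Law for the Least Tumor Burden

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the five-species model of bacterial cancer therapy of Farkane and Lassounon, tumor-derived cytokines remove the bacteria with efficiency $\beta$. Without spatial structure, a large $\beta$ makes the therapy fail completely. We ask how small the tumor can be in a spatial steady state when the bacteria cannot grow in healthy tissue. In one space dimension, the least tumor burden over all diffusion coefficients tends to zero as $\beta\to\infty$, at the exact order $\beta^{-1/2}\ln\beta$, and stable steady states attain this order. This holds when the critical oxygen level of the bacteria exceeds the geometric mean of the levels in healthy tissue and in the untreated tumor. Below that mean, the burden has a positive lower bound independent of $\beta$.

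## 1. Introduction

### 1.1. Background and Motivation

Farkane and Lassounon [1] couple a tumor $T$, bacteria $B$, oxygen $O$, cytokines $I$ and a cytotoxic bacterial signal $S$. The tumor acts on the bacteria in two opposite ways. It helps them by consuming oxygen, and it harms them by releasing cytokines. Each effect is carried by its own diffusing substance, so the two need not be felt in the same place.

This raises a question. *How small can the tumor be in a steady state, and does stronger cytokine clearance make the best outcome worse?*

### 1.2. Biological Context of the Mechanism

The following heuristic guides the proofs. A tumor nodule of unit width is surrounded by a hypoxic halo. Cytokines of range $\ell$ form a barrier of thickness about $\ell\ln\beta$ around the nodule. If $\ell\lesssim1/\ln\beta$, bacteria can grow in the part of the halo beyond the barrier.

Across the barrier, $\ln B$ changes by about $\ell\sqrt{\beta/d_B}$, where $d_B$ is the bacterial diffusivity. The nodule therefore survives beside a very large colony. In healthy tissue, $\ln B$ falls only at a rate of order $1/\sqrt{d_B}$. The colony thus keeps a region of length $\ell\sqrt\beta\approx\sqrt\beta/\ln\beta$ free of tumor.

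### 1.3. Existing Mathematical Results

The steady-state analysis in [1] is limited to constant states, and its coexistence result assumes that the bacteria grow in healthy tissue. The appendix of [1] varies the clearance rate numerically and finds no therapeutic gain. We know of no earlier result on nonconstant steady states of this model.

In ecology, the difficulty of obtaining a prey equilibrium that is both low and stable is called the paradox of biological control [2]. Spatial heterogeneity was identified as a source of low stable equilibria in [3], and prescribed refuges are analyzed in [4]. Coexistence through segregation appears in [5]. Here the tissue is homogeneous and the solution creates the refuge. Extremal population sizes over diffusion rates and resources were studied for a single logistic equation in [6].

Reducing the stability of a transition layer to a singular limit eigenvalue problem is the idea of Nishiura and Fujii [7]; see [8] for recent work on such layers. In our pattern, the layer is held in place by the exponentially small tail of a distant peak. The limit problem then involves transport along that tail, which is measured by the Agmon distance [9].

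### 1.4. Contributions

We prove three results, collected in Theorem 5.1. Write $O_*$ for the oxygen level at which bacterial growth balances natural death, and $O_T$ for the level in the untreated tumor. Healthy tissue has level $1$, and we assume $O_T<O_*<1$.

1. **Stable patterns with a small tumor.** If $O_*>\sqrt{O_T}$, there are stable steady states with burden at most $C\beta^{-1/2}\ln\beta$ for $\beta\ge2$. For every $\beta>0$, there are stable states whose burden is below that of all constant states, even those with $\beta=0$.
2. **A matching lower bound.** For $\beta\ge2$, every steady state containing tumor has burden at least $c\beta^{-1/2}\ln\beta$, whatever the five diffusion coefficients.
3. **Sharpness of the oxygen condition.** If $O_*<\sqrt{O_T}$, the burden is bounded below uniformly in $\beta$.

Section 2 introduces the model and Section 3 proves the lower bounds. Section 4 constructs the patterns and proves their stability. Section 5 selects the parameters, and Section 6 discusses limitations.

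## 2. Mathematical Modeling

### 2.1. The Dimensionless System

On $(0,L)$, with homogeneous Neumann conditions, we consider
$$
\begin{cases}
\partial_tT=d_TT''+T(a-T-\alpha S),\\
\partial_tB=d_BB''+B\,(g(O)-\beta I),\\
\partial_tO=d_OO''-\gamma TO+\varrho(1-O),\\
\partial_tI=d_II''+T-\eta I,\\
\partial_tS=d_SS''+B-\lambda S,
\end{cases}
\qquad g(O)=\frac{\mu\kappa}{\kappa+O}-b. \tag{1}
$$
This is the dimensionless system of [1], with $a=1-t_0$ and the unit of length left free. The function $g$ is decreasing and convex. Set $O_T=\varrho/(\varrho+\gamma a)$ and $r=\sqrt{O_T}$.

**General assumptions (H).** We have $\beta\ge0$, all other coefficients are positive, and $g(1)<0<g(O_T)$.

Let $O_*\in(O_T,1)$ be the zero of $g$, and set $m_*=\varrho(1-O_*)/(\gamma O_*)\in(0,a)$.

**Definition 2.1.** A *steady state* is a nonnegative stationary solution of (1) with $T\not\equiv0$. Its *burden* is $\langle T\rangle=L^{-1}\int_0^LT$. It is *stable* if all eigenvalues of the linearization have negative real part. We denote by $m(\beta)$ the infimum of the burden over all steady states and all positive diffusion coefficients, and by $m_s(\beta)$ the same infimum over stable states.

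By scaling, these infima do not depend on $L$. Stable states are locally exponentially stable for (1) [10, Theorem 5.1.1].

Outside Section 4, positive constants $c,C$ depend only on the reaction coefficients other than $\beta$. We write $f\asymp h$ if $ch\le f\le Ch$.

### 2.2. The Well-Mixed Model

**Proposition 2.1.** *Every constant steady state has $T\ge m_*$. If $\beta\ge\mu\gamma\eta/((1+\kappa)\varrho)$, every spatially constant positive solution with $O(0)\le1$ satisfies $B\to0$ and $T\to a$.*

*Proof.* A constant state has either $T=a$, or $g(O)=\beta I\ge0$ with $O=\varrho/(\varrho+\gamma T)$. This gives the first claim.

By convexity, $g(O)\le g(1)+C_0(1-O)$ on $[0,1]$, with $C_0=\mu/(1+\kappa)$. Hence
$$
\frac{d}{dt}\Big[\ln B+\frac{C_0}{\varrho}(1-O)-\frac\beta\eta I\Big]\le g(1)+\Big(\frac{C_0\gamma}\varrho-\frac\beta\eta\Big)T\le g(1)<0 .
$$
Since $O$ and $I$ are bounded, $B\to0$. Then $S\to0$ and $T\to a$. ∎

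### 2.3. Oxygen and Cytokines around a Nodule

Let $O_w,I_w$ solve the stationary $O$- and $I$-equations with $T=a\mathbf 1_{(0,w)}$. Then $O_w$ increases and $I_w$ decreases in $x$. Put $k=\sqrt{(\varrho+\gamma a)/d_O}$. Matching hyperbolic cosines at $x=w$ gives, for $E=O_w(w)$ and $F=O_w'(w)$,
$$
E=\frac{r(1+r\nu)}{r+\nu},\qquad \nu=\frac{\tanh kw}{\tanh rk(L-w)},\qquad
\frac{(1-r^2)k^2}{F}=k\coth kw+\frac kr\coth rk(L-w). \tag{2}
$$
The value $E$ decreases from $1$ to $r$ as $\nu$ goes from $0$ to $1$. With $\ell_I=\sqrt{d_I/\eta}$, we also have
$$
I_w(x)=\frac a\eta\,\frac{\sinh(w/\ell_I)\cosh((L-x)/\ell_I)}{\sinh(L/\ell_I)},\qquad x\ge w. \tag{3}
$$

## 3. Mathematical Analysis of Arbitrary Steady States

### 3.1. Preliminary Estimates

If $B\equiv0$, then $T\equiv a$. We therefore fix a steady state with $B>0$ and extend it evenly and periodically to $\mathbb R$. It satisfies $0<T\le a$, $I\le a/\eta$ and $O_T\le O\le1$. Set $V=g(O)-\beta I$ and
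$$
\ell_T=\sqrt{d_T},\quad \ell_B=\sqrt{d_B},\quad \ell_O=\sqrt{d_O/\varrho},\quad \ell_S=\sqrt{d_S/\lambda},\quad R=\max(\ell_T,\ell_B,\ell_O,\ell_S).
$$
With $G_\ell(x)=e^{-|x|/\ell}/(2\ell)$, we have
$$
S=\lambda^{-1}G_{\ell_S}*B,\qquad I=\eta^{-1}G_{\ell_I}*T,\qquad 1-O\le C\,G_{\ell_O}*T. \tag{4}
$$
We use three elementary facts.

**(F1)** If $u>0$ and $u''\le q^2u$ on $[x-h,x+h]$, then $|u'(x)|\le(q+1/h)u(x)$. Indeed, $0<u(x\pm h)\le u(x)\cosh qh\pm u'(x)q^{-1}\sinh qh$.

**(F2)** We have $|S'|\le S/\ell_S$, $|T'|\le C/\ell_T$, and $\int_JST\le C(|J|+\ell_T)$ for every interval $J$. The first bound follows from (4), and the second from $0\le T\le a$ and $d_TT''\ge-a^2$. Integrating the $T$-equation gives the third.

**(F3)** If $\alpha S\le a-\delta$ on $[x-h,x+h]$ and $h\ge3\ell_T/\sqrt\delta$, then $T\ge\delta/4$ on $[x-h/2,x+h/2]$. Indeed, $\theta\cos(\pi(\cdot-x)/2h)$ is a strict subsolution for $0<\theta\le\delta/2$, so it cannot touch $T$ from below.

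**Lemma 3.1 (Decay).** *For each $c_1>0$ there are $\delta_1,c,C>0$ with the following property. Let $J=[x_-,x_+]$, and suppose that $\int_{J'}(V+c_1)_+\le\delta_1\ell_B$ for every interval $J'\subset J$ of length at most $\ell_B$. Then, for $x\in J$ and $D=\operatorname{dist}(x,\partial J)$,*
$$
B(x)\le2\max_\pm B(x_\pm)\,e^{-cD/\ell_B},\qquad S(x)\le C\max_\pm S(x_\pm)\,e^{-cD/\max(\ell_B,\ell_S)} .
$$

*Proof.* Choose $c\le1/2$ with $4c^2\le c_1/2$, and $\delta_1<\min(c,c_1/2)$. Let $B_-$ solve $d_BB_-''+VB_-=0$ with $B_-(x_+)=0$ and $B_-'(x_+)<0$. In the variable $t=(x_+-x)/\ell_B$, the function $y=\partial_t\ln B_-$ satisfies $\dot y=-V-y^2$ and $y(0^+)=+\infty$.

If $y$ crossed $[c,2c]$ downward in a time $t_1$, we would get $-c\ge c_1t_1/2-\delta_1(1+t_1)>-c$. Hence $y>c$. So $B_-$ is positive on $[x_-,x_+)$, and $B_-e^{cx/\ell_B}$ decreases. Define $B_+$ symmetrically. After multiplying both by positive constants, $B=B_-+B_+$ on $J$. This gives the first bound.

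For the second, take $x_-=0$ and $\ell=\max(\ell_B,\ell_S)$. The function $f=B_-e^{cx/\ell}\mathbf 1_J$ is nonincreasing on $[0,\infty)$. Therefore
$$
e^{cx/\ell}\,G_{\ell_S}*(B_-\mathbf 1_J)(x)\le2\,G_{2\ell_S}*f(x)\le\frac C{\ell_S}\int_0^{\ell_S}f\le CS(0).
$$
The bacteria in $(-\infty,0)$ contribute at most $S(0)e^{-x/\ell_S}$ to $S(x)$. The two remaining contributions are symmetric. ∎

**Lemma 3.2 (The occupied set).** *There are $\delta,C_1,C>0$ such that $Z=\{x:\int_{x-R}^{x+R}T\ge\delta R\}$ has the following properties.*

*(a) Lemma 3.1 applies, with $c_1=-g(1)$, to every interval at distance at least $C_1R$ from $Z$.*

*(b) Every global maximum point of $B$ lies within $CR$ of $Z$.*

*(c) Within distance $R$ of each point of $Z$, there is a point where $S\le C$.*

*(d) If $\alpha S\le a/2$ on $[x-C_1R,x+C_1R]$, then $x\in Z$.*

*Proof.* By (4), $(V+c_1)_+\le CG_{\ell_O}*T$. Let $\operatorname{dist}(x,Z)\ge C_1R$. If $R=\max(\ell_B,\ell_O)$, then
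$$
\frac1{\ell_B}\int_{x-\ell_B}^{x+\ell_B}G_{\ell_O}*T\le C\,G_R*T(x)\le C(\delta+e^{-C_1}),
$$
and (a) holds for small $\delta$ and large $C_1$.

Suppose now that $R=\max(\ell_T,\ell_S)$, and fix a small $\delta_2>0$. We claim that $T(x')\ge\delta_2$ implies $x'\in Z$, provided $\delta$ is small in terms of $\delta_2$. This gives $G_{\ell_O}*T(x)\le\delta_2+ae^{-C_1}$, and hence (a).

To prove the claim, take $h=c\delta_2R\le R$ such that $e^{2h/R}(a-\delta_2)\le a-\delta_2/2$. If $\ell_T\ge h\sqrt{\delta_2}/5$, the bound on $T'$ suffices. Otherwise $R=\ell_S$. The claim is clear if $T\ge\delta_2$ on $[x'-h,x']$ or on $[x',x'+h]$. If not, $T$ has a local maximum of height at least $\delta_2$ in $(x'-h,x'+h)$, and there $\alpha S\le a-\delta_2$. By (F2), $\alpha S\le a-\delta_2/2$ on that whole interval, and (F3) proves the claim.

For (b), suppose a maximum point is far from $Z$. The first bound of Lemma 3.1, on an interval centered there, gives a contradiction. In particular, $Z\neq\emptyset$. Finally, (c) follows from (F2), and (d) follows from (F3) after adjusting $\delta$ and $C_1$. ∎

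Let $D_0=\max_x\operatorname{dist}(x,Z)$. Every interval of length $2(D_0+R)$ carries tumor mass at least $\delta R$. Thus
$$
\langle T\rangle\ge\frac{\delta R}{2(D_0+R)}. \tag{5}
$$

### 3.2. Lower Bounds on the Burden

**Theorem 3.1.** *Every steady state satisfies $\langle T\rangle\ge c\beta^{-1/2}\ln\beta$ if $\beta\ge2$, and $\langle T\rangle\ge c$ if $0\le\beta\le2$.*

*Proof.* Let $\beta\ge2$, and let $\hat x$ be a global maximum point of $B$. Set
$$
\ell=\min\{R,\max(\ell_I,R/\ln\beta)\},\qquad \Lambda=\ell\sqrt\beta .
$$
Note that $\Lambda\ge cR\ln\beta$.

**Step 1 — We show that $\ln B(\hat x)\le C\Lambda/\ell_B$.** Let $Y=\{S\le M\beta\}$, where $M$ is a large constant, and let $D(x)=\operatorname{dist}(x,Y)$. By Lemma 3.2(b,c), $D(\hat x)\le CR$.

By (F1), $|B'|\le C\sqrt\beta\,B/\ell_B$. With (4), this gives $B\le C(1+\sqrt\beta\,\ell_S/\ell_B)S$, so $\ln B\le C\Lambda/\ell_B$ on $Y$. If $\ell=R$, the bound on $B'$ completes the step.

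Otherwise $\ell\ge\ell_I$ and $\ell\ge R/\ln\beta\ge\ell_T/\sqrt\beta$. Outside $Y$ we have $d_TT''\ge\beta T$. Hence $T\le2ae^{-D/\ell}$, and (4) gives $I\le Ce^{-D/(2\ell)}$. Applying (F1) with $h=\ell$, we obtain
$$
\frac{|B'|}B\le\frac C{\ell_B}\big(1+\sqrt\beta\,e^{-D/(4\ell)}\big)+\frac1\ell .
$$
Integrate from the point of $Y$ nearest to $\hat x$. The result is at most $C(R+\Lambda)/\ell_B+C\ln\beta\le C\Lambda/\ell_B$.

**Step 2 — We show that $D_0\le C\Lambda$.** We may assume $D_0>2C_1R$. Let $x$ be the midpoint of a longest component of $\mathbb R\setminus Z$. Remove a length $C_1R$ from both ends of this component to obtain $[x_-,x_+]$.

Step 1 gives $\ln S(x_\pm)\le C\Lambda/\ell_B$. Lemma 3.2(c) and (F2) give $\ln S(x_\pm)\le C\Lambda/\ell_S$. By Lemma 3.1,
$$
\ln S\le C+\frac{C\Lambda-c(D_0-2C_1R)}{\max(\ell_B,\ell_S)}\quad\text{on }[x-C_1R,x+C_1R].
$$
The denominator is at most $C\Lambda$. If $D_0/\Lambda$ were large, Lemma 3.2(d) would give $x\in Z$, which is false.

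**Step 3 — The cytokine range is short.** At $\hat x$ we have $V\ge0$, so $I(\hat x)\le\mu/\beta$. On the other hand,
$$
I(\hat x)\ge c\beta^{-1/2}e^{-CR/\ell_I}.
$$
For $\ell_I\le R\sqrt\beta$, this follows from (4) and Lemma 3.2(b). For $\ell_I\ge R\sqrt\beta$, it follows from Step 2, since every interval of length $CR\sqrt\beta$ carries tumor mass at least $\delta R$.

For large $\beta$, the two bounds force $\ell_I\le CR/\ln\beta$. Hence $\Lambda\le CR\sqrt\beta/\ln\beta$, an estimate that is trivial for bounded $\beta$. We conclude by (5).

For $\beta\le2$, Steps 1 and 2 apply with $\ell=\Lambda=R$ and $Y=\{S\le M\}$. ∎

**Theorem 3.2.** *If $O_*<r$, every steady state satisfies $\langle T\rangle\ge c$, uniformly in $\beta\ge0$.*

*Proof.* Let $M$ be large, and let $J$ be a component of $\{S>M\}$ with $|J|\ge R$. It is bounded by Lemma 3.2(c). On a subinterval of length $\ell_T$ containing $x$, (F2) gives $cMT(x)^2\ell_T\le C\ell_T$. Thus $T\le CM^{-1/2}$ on $J$.

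Let $O^J$ be the bounded solution on $\mathbb R$ of the stationary oxygen equation with tumor $a\mathbf 1_{\mathbb R\setminus J}$. The maximum principle gives $O\ge O^J-CM^{-1/2}$. The minimum of $O^J$ on $\bar J$ is the value $E$ in (2) with $\nu=\coth(|J|/2\ell_O)$. It tends to $r$ as $|J|/\ell_O\to\infty$.

Since $g(r)<0$, we can fix $M$ so that $V\le g(r)/2$ on $J$ whenever $|J|/R$ is large. For larger $|J|/R$ still, Lemma 3.1 gives $S<M$ at the midpoint of $J$, a contradiction. Every interval of length $CR$ therefore contains a point where $S\le M$.

Now repeat Step 2 of the preceding proof, moving $x_\pm$ inward by at most $CR$ to such points. This gives $D_0\le CR$, and (5) concludes. ∎

## 4. Existence and Stability of Patterned Steady States

### 4.1. Admissible Profiles

Set $V_w=g(O_w)-\beta I_w$. In this section we write $V=V_w$, $Q=\partial_wV_w$ and $K=Q+V'$.

**Definition 4.1.** The data $(L,d_O,d_I,w)$, with $0<w<L$, are *admissible* if the following hold.

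- **(A1)** $\max V=0$, attained only at a point $x_*\in(w,L)$. Moreover, $V''(x_*)<0$ and $V'>0$ on $[w,x_*)$.
- **(A2)** $\int_w^{x_*}\sqrt{-V}>\int_{x_*}^L\sqrt{-V}$.
- **(A3)** $K(x_*)>0$, and $-K'\sqrt{-V}$ is nonincreasing on $[w,x_*]$.

Fix admissible data. Let $p=\operatorname{sign}(x_*-x)\sqrt{-V}$ and $P=1+\max|p|$, and choose
$$
d_T=d_B=\varepsilon^2,\qquad d_S=\lambda\varepsilon^2/(4P^2). \tag{6}
$$
Constants in this section may depend on $\beta$ and the data, but not on $\varepsilon$.

We recall that the Neumann problem $\varepsilon^2T''+T(f-T)=0$ has a unique positive solution when $\varepsilon^2\partial_x^2+f$ has a positive principal eigenvalue. This solution depends continuously on $f$ [11].

**Lemma 4.1.** *Let $V_\varepsilon\to V$ uniformly and $w_\varepsilon\to w$. Let $B>0$ solve the Neumann problem $\varepsilon^2B''+V_\varepsilon B=0$, with $B(w_\varepsilon)=1$, and define $S$ by (4). Put $y=\varepsilon B'/B$ and $X=(x-w_\varepsilon)/\varepsilon$. For small $\varepsilon$:*

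*(a) $|y|\le P$, and $y\to p$ locally uniformly in $(0,L)\setminus\{x_*\}$. For fixed $\delta>0$ and $|x-x_*|\ge\delta$, the function $\operatorname{sign}(x_*-x)\,y$ is nonnegative, and is at least $c_\delta>0$ if also $\varepsilon\le x\le L-\varepsilon$.*

*(b) The stationary $T$-equation has a unique positive solution. It satisfies $T\ge c$ wherever $\alpha S\le2a$, and*
$$
|T-a\mathbf 1_{\{X<0\}}|+ST\le Ce^{-c|X|}\quad\text{on }[0,L].
$$
*The estimates are uniform over families for which the assumed convergence is uniform.*

*Proof.* The bound $|y|\le P$ is (F1). Moreover,
$$
\varepsilon y'=-V_\varepsilon-y^2,\qquad y(0)=y(L)=0. \tag{7}
$$
On $[0,x_*-\delta]$, comparison gives $y\ge c_\delta\tanh(c_\delta x/\varepsilon)$. For small fixed $\delta'>0$, the functions $p+\delta'$ and $p-\delta'$ are a supersolution and a subsolution there, and $y$ enters the strip between them within a distance $O(\varepsilon)$. Arguing backward from $L$ completes (a).

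Since $\varepsilon\ln B=\int_{w_\varepsilon}^xy$, part (a) and (A2) give
$$
B\le Ce^{cX}\ \ (X\le0),\qquad e^{cX}\le B\le e^{PX}\ \ (X\ge0).
$$
Since $\ell_S=\varepsilon/(2P)$ and $|y|\le P$, we have $S\asymp B$. Thus $\alpha S\le a/2$ for $X\le-C$, and the positive solution $T$ exists. By (F3), $T\ge a/8$ for $X\le-C'$. By (F1), a positive lower bound extends to every bounded range of $X$.

For large $X$ we have $\alpha S-a\ge(P+1)^2$, so $T\le Ce^{-(P+1)X}$. For $X\le0$, the function $u=a-T\geq 0$ satisfies $-u_{XX}+cu\le Ce^{cX}$, so $u\le Ce^{c'X}$. In both cases we compare with a hyperbolic cosine centered at the Neumann endpoint. ∎

### 4.2. Existence

**Proposition 4.1.** *For small $\varepsilon$, system (1) with (6) has a positive steady state to which Lemma 4.1 applies with $V_\varepsilon=g(O)-\beta I$. In particular, $\langle T\rangle\to aw/L$.*

*Proof.* Let $\delta=\varepsilon^{1/4}$ and
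$$
\mathcal C=[w-\delta,w+\delta]\times\{u\in L^1(0,L):\|u\|_1\le\delta^2\}.
$$
Given $(w',u)\in\mathcal C$, solve the stationary equations for $O$ and $I$ with tumor $(a\mathbf 1_{(0,w')}+u)_+$. The potential $\tilde V=g(O)-\beta I$ satisfies $\|\tilde V-V_{w'}\|_{C^1}\le C\delta^2$.

Let $\chi$ be the principal eigenvalue of $\varepsilon^2\partial_x^2+\tilde V$, and let $B$ be its eigenfunction with $B(w')=1$. A test function of width $\varepsilon^{2/3}$, together with (A1), gives
$$
\chi=\max\tilde V+O(\varepsilon^{2/3})=(w'-w)Q(x_*)+o(\delta). \tag{8}
$$
Lemma 4.1 applies to $\tilde V-\chi$. It yields $S$ and $T$ with $\|T-a\mathbf 1_{(0,w')}\|_1\le C\varepsilon\le\delta^2$.

Let $\Pi$ be the projection onto $[w-\delta,w+\delta]$. The map
$$
(w',u)\mapsto\big(\Pi(w'-\chi),\,T-a\mathbf 1_{(0,w')}\big)
$$
sends $\mathcal C$ continuously into itself. For fixed $\varepsilon$, its second component is bounded in $BV$, so the map is compact. Schauder's theorem provides a fixed point.

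Since $Q(x_*)=K(x_*)>0$, (8) excludes $w'=w\pm\delta$. Hence $\chi=0$, and the fixed point solves (1). ∎

### 4.3. Stability Analysis

We use Kato's inequality $|f|''\ge\operatorname{Re}(\bar ff''/|f|)$, valid in the sense of distributions [12]. The next estimate is uniform up to the imaginary axis.

**Lemma 4.2.** *For the state of Proposition 4.1, let $\operatorname{Re}\zeta\ge0$ and $q\in C^1$. Every Neumann solution of $\zeta W=\varepsilon W''+2yW'+q$ satisfies $\|W'\|_\infty\le C\|q'\|_\infty$.*

*Proof.* **Step 1 — The bacterial peak.** We have $V_\varepsilon\to V$ in $C^1$, and in $C^2$ near $x_*$. Let $x_\varepsilon$ maximize $V_\varepsilon$. Then $V_\varepsilon(x_\varepsilon)-V_\varepsilon(x)\asymp(x-x_\varepsilon)^2$. The principal eigenvalue is zero, so a test function of width $\sqrt\varepsilon$ gives $0\le V_\varepsilon(x_\varepsilon)\le C\varepsilon$.

For small $c$ and large $C$, the function $c(x_\varepsilon-x)$ is therefore a subsolution of (7) on $[\varepsilon,x_\varepsilon-C\sqrt\varepsilon]$. It lies below $y$ at $x=\varepsilon$, so
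$$
y\ge c(x_\varepsilon-x)\quad\text{on }[\varepsilon,x_\varepsilon-C\sqrt\varepsilon]. \tag{9}
$$
A symmetric bound holds on the right. On the core $|x-x_\varepsilon|\le C\sqrt\varepsilon$, (F1) gives $B\asymp B(x_\varepsilon)$. Consequently $B\le CB(x_\varepsilon)e^{-c(x-x_\varepsilon)^2/\varepsilon}$ on $[0,L]$. The mean $\bar x=\int xB^2/\int B^2$ then satisfies $|\bar x-x_\varepsilon|\le C\sqrt\varepsilon$.

**Step 2 — A barrier.** Define
$$
\Phi(x)=\frac1{\varepsilon B(x)^2}\int_0^x(\bar x-x')B(x')^2\,dx' .
$$
This function is nonnegative, vanishes at $0$ and $L$, and solves $\varepsilon\Phi'+2y\Phi=\bar x-x$.

It is bounded on the core by Step 1, and on $[0,\varepsilon]$ because $\varepsilon\Phi'\le L$ there. In between, (9) gives $\varepsilon\Phi'\le(x_\varepsilon-x)(C-2c\Phi)$, so $\Phi$ remains bounded. The right side is symmetric. Thus $\Phi\le C$.

The function $f=W'$ vanishes at both ends and solves $\zeta f=(\varepsilon f'+2yf)'+q'$. By Kato's inequality, $u=|f|-\|q'\|_\infty\Phi$ satisfies
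$$
\varepsilon\big(B^{-2}(B^2u)'\big)'=(\varepsilon u'+2yu)'\ge0 .
$$
The maximum principle gives $u\le0$. ∎

**Theorem 4.1.** *The steady state of Proposition 4.1 is stable for all small $\varepsilon$.*

*Proof.* Suppose that, along a sequence $\varepsilon\to0$, there is an eigenvalue $z=\varepsilon\zeta$ with $\operatorname{Re}z\ge0$. Write its eigenfunction as $(\tau/\varepsilon,\,BW/\varepsilon,\,o,\,\iota,\,s/\varepsilon)$, and put $q=g'(O)o-\beta\iota$. With $\mathcal A=-\varepsilon^2\partial_x^2-a+2T+\alpha S$, the eigenvalue problem is
$$
\begin{aligned}
&(z+\mathcal A)\tau=-\alpha Ts, &&\zeta W=\varepsilon W''+2yW'+q,\\
&(z+\varrho+\gamma T)o-d_Oo''=-\gamma O\tau/\varepsilon,\qquad &&(z+\eta)\iota-d_I\iota''=\tau/\varepsilon,\\
&(z+\lambda)s-d_Ss''=BW.
\end{aligned}
$$

**Step 1 — Uniform bounds.** Kato's inequality gives $|s|\le\|W\|_\infty S$. For small fixed $\delta>0$, Lemma 4.1(b) gives
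$$
\mathcal A(T+\delta)=T^2+\delta(2T+\alpha S-a)\ge c. \tag{10}
$$
Since $\mathcal A|\tau|\le\alpha ST\|W\|_\infty$, we get $|\tau|\le C\|W\|_\infty$. For large $|X|$ we have $2T+\alpha S-a\ge a/2$, and comparison improves the bound to
$$
|\tau|\le C\|W\|_\infty e^{-c|X|}. \tag{11}
$$
Hence $\|\tau/\varepsilon\|_1\le C\|W\|_\infty$. By Kato's inequality again, $\|o\|_\infty+\|\iota\|_\infty\le C\|W\|_\infty$.

The Green functions of $z+\varrho-d_O\partial_x^2$ and $z+\eta-d_I\partial_x^2$ have first derivatives bounded uniformly for $\operatorname{Re}z\ge0$. Thus $\|q\|_{C^1}\le C\|W\|_\infty$. In particular $W\not\equiv0$, and we normalize $\|W\|_\infty=1$.

By Lemma 4.2, a subsequence of $W$ converges uniformly to a Lipschitz function $W_0$ of norm one. Testing the $W$-equation against smooth compactly supported functions shows that $\zeta$ is bounded. We may assume that $\zeta$ converges, and we keep the name $\zeta$ for its limit. In particular, $z\to0$.

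**Step 2 — The tumor layer.** Let $p_0=p(w)>0$. In the variable $X$, we have $B\to e^{p_0X}$ locally uniformly, and $B\le e^{P|X|}$. The kernels representing $S$ and $s$ are bounded by $Ce^{-2P|X|}$. Dominated convergence gives $S\to\Sigma$ and $s\to W_0(w)\Sigma$, where $\Sigma$ is a positive multiple of $e^{p_0X}$.

Along a subsequence, $T\to\Theta$ and $\tau\to\tau_0$, where
$$
\Theta''+\Theta(a-\Theta-\alpha\Sigma)=0,\qquad\Theta(-\infty)=a,\qquad\Theta(+\infty)=0 .
$$
The limit operator $\mathcal A_0$ satisfies
$$
\mathcal A_0\tau_0=-\alpha W_0(w)\Sigma\Theta,\qquad \mathcal A_0\Theta'=-\alpha p_0\Sigma\Theta .
$$
Both $\tau_0$ and $\Theta'$ vanish at infinity, and (10) passes to the limit. The maximum principle gives $\tau_0=W_0(w)\Theta'/p_0$.

Set $\xi=-W_0(w)/p_0$. By (11), $\tau/\varepsilon$ converges weakly to $a\xi$ times the Dirac mass at $w$. The limits of $o$ and $\iota$ then solve the same problems as $\xi\,\partial_wO_w$ and $\xi\,\partial_wI_w$. Hence $q\to\xi Q$, and
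$$
\zeta W_0=2pW_0'+\xi Q. \tag{12}
$$

**Step 3 — The characteristic equation.** Every trajectory of $\dot x=2p(x)$ converges exponentially to $x_*$. Along it, (12) reads $\frac d{dt}W_0=\zeta W_0-\xi Q$. Letting $t\to\infty$ gives $\zeta W_0(x_*)=\xi Q(x_*)$.

Suppose that $\xi=0$, so that $W_0(x(t))=e^{\zeta t}W_0(x(0))$. If $\zeta\ne0$, then $W_0(x_*)=0$, and so $W_0\equiv0$. If $\zeta=0$, then $W_0$ is constant and equals $W_0(w)=0$. Both cases contradict the normalization. Thus $\xi\ne0$, and $Q(x_*)>0$ gives $\zeta\neq0$.

Integrating along the trajectory with $x(0)=w$, we obtain
$$
-p_0=\frac{Q(x_*)}\zeta+\int_0^\infty e^{-\zeta t}\big[Q(x(t))-Q(x_*)\big]\,dt .
$$
Since $\frac d{dt}p(x(t))=-V'(x(t))$, we have $p_0=\int_0^\infty V'(x(t))\,dt$. Substitute $Q=K-V'$ and put $\varphi(t)=K(x(t))-K(x_*)$. This yields
$$
\int_0^\infty(1-e^{-\zeta t})V'(x(t))\,dt+\frac{K(x_*)}\zeta+\int_0^\infty e^{-\zeta t}\varphi(t)\,dt=0. \tag{13}
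$$

**Step 4 — Signs.** The first term of (13) has positive real part by (A1), and the second has nonnegative real part.

By (A3), $\dot\varphi=2pK'$ is nondecreasing and tends to zero. Hence $\varphi$ is convex and decreases to zero, and so does $e^{-t\operatorname{Re}\zeta}\varphi$. Such a function has a nonnegative cosine transform (Pólya [13]). The third term therefore has nonnegative real part, which contradicts (13). ∎

## 5. The Least Tumor Burden

### 5.1. Choice of the Oxygen and Cytokine Ranges

Assume $O_*>r$, and let $\nu_*\in(0,1)$ be the value of $\nu$ for which $E=O_*$ in (2). For a parameter $\sigma>0$, choose $d_O$ and $L$ through
$$
k=\operatorname{artanh}(\nu_*\tanh\sigma),\qquad L=1+\frac\sigma{rk}. \tag{14}
$$
Then $E=O_*$ at $w=1$. Moreover, $k\le\nu_*\sigma$, $k\asymp\min(1,\sigma)$, $L\asymp1+\sigma$ and $L>2$. Put $N=\beta/k^2$.

**Proposition 5.1.** *There are $\theta_0,c,C>0$, independent of $\sigma$ and $\beta$, with the following property. For each $\theta\in(0,\theta_0]$ there is $N_0(\theta)$ such that, if*
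$$
N\ge N_0(\theta),\qquad L\le c\,\theta\sqrt N/\ln N,\qquad \ell_I=\theta/\ln N,
$$
*then $(L,d_O,d_I,w)$ is admissible for some $w\in[1,1+C\theta k^2]$.*

*Proof.* Write $\ell=\ell_I$, $x=w+t$, $\Gamma(w,t)=g(O_w(w+t))$ and $\Psi=\beta I_w$. Then $V=\Gamma-\Psi$ for $t\geq 0$.

**Step 1 — Oxygen.** For $t\ge0$,
$$
O_w(w+t)=1-(1-E)\cosh rkt+F\,\frac{\sinh rkt}{rk}.
$$
By (2), $E$ and $F/k^2$ are bounded in $C^2$ on $|w-1|\le1/4$, uniformly in $\sigma$. Hence so are $\Gamma$ and $\Gamma_t/k^2$ for $0\le t\le1/4$.

At $w=1$ we have $\partial_wE\le-c$ and $F\asymp k^2$. Since $\sinh k\le\nu_*\sinh\sigma$, the $w$-derivative of the last expression in (2) is
$$
-\frac{k^2}{\sinh^2k}+\frac{k^2}{\sinh^2\sigma}\le-c .
$$
Thus $\partial_wF\ge ck^2$. At $(1,0)$ we have $\Gamma_{wt}=g''F\,\partial_wE+g'\partial_wF$, where $g'<0<g''$. Consequently, for some $c_0\le1/4$ and all $|w-1|\le c_0$ and $0\le t\le c_0$,
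$$
\Gamma_w\ge c,\qquad-\Gamma_t\asymp k^2,\qquad\Gamma_{wt}\le-ck^2,\qquad|\Gamma_{tt}|+|\Gamma_{wtt}|\le Ck^2. \tag{15}
$$
Also, $g(O_w)$ varies by at most $Ck^2$ over $[0,L]$. For $\sigma\le1$, this follows from $|O_w''|\le k^2$ and $L\le C$. For $\sigma\ge1$, it is trivial.

**Step 2 — Cytokines.** Take $\theta\le c_0/4$. In the same range of $(w,t)$, formula (3) gives
$$
\Psi\asymp k^2N^{1-t/\theta},\qquad-\Psi'\asymp\Psi/\ell,\qquad\Psi''=\Psi/\ell^2,
$$
$$
(\partial_w+\partial_x)\Psi=\frac{\beta a}{\eta\ell}\,\frac{\cosh((L-x-w)/\ell)}{\sinh(L/\ell)} .
$$
Since $|L-x-w|\le L-1$, the last function and its first two $x$-derivatives are $O(k^2\ell^{-3}N^{1-1/\theta})=o(k^2)$ as $N\to\infty$. For large $N$, (15) therefore gives
$$
K\ge c,\qquad K'\le-ck^2,\qquad|K''|\le Ck^2. \tag{16}
$$

**Step 3 — Condition (A1).** For large $N$, we have $V'>0$ at $t=0$ and $V'<0$ for $2\theta\le t\le c_0$. At any $t\in[0,c_0]$ where $V'\ge0$, we have $\Psi/\ell\ge ck^2$, and hence
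$$
V''\le-\frac\Psi{2\ell^2}\le-\frac c\ell V'. \tag{17}
$$
Thus $V'$ has exactly one zero $x_*$ in $[w,w+c_0]$, and $V''(x_*)<0$.

This point is the unique global maximum. For $t\ge c_0$,
$$
V\le\Gamma(w,c_0)\le\Gamma(w,2\theta)-ck^2<V(w+2\theta).
$$
For $x\le w$,
$$
V\le\Gamma(w,0)+Ck^2-cNk^2<V(w+2\theta).
$$
Finally,
$$
\Gamma(w,0)-C\theta k^2\le V(w+2\theta)\le\max V\le\Gamma(w,0).
$$
Since $\Gamma(1,0)=0$ and $\Gamma_w\ge c$, for small $\theta$ there is $w\in[1,1+C\theta k^2]$ with $\max V=0$. We fix this $w$.

**Step 4 — Conditions (A2) and (A3).** On $[w,w+\ell]$ we have $-V\ge cNk^2$. On $[x_*,L]$ we have $-V\le Ck^2$, because $\Psi$ decreases. The left side of (A2) is thus at least $c\ell k\sqrt N$, and the right side is at most $CkL$. The assumption on $L$ gives (A2).

Integrating (17) from $x$ to $x_*$ gives $V'\ge(c/\ell)(-V)$ on $[w,x_*)$. With (16),
$$
\big(\ln(-K'\sqrt{-V})\big)'=\frac{K''}{K'}+\frac{V'}{2V}\le C-\frac c\ell<0
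$$
for large $N$. This proves (A3). ∎

### 5.2. Main Result

**Theorem 5.1 (Least tumor burden).** *Assume (H).*

*(i) If $O_*>\sqrt{O_T}$, then*
$$
c\,\frac{\ln\beta}{\sqrt\beta}\ \le\ m(\beta)\ \le\ m_s(\beta)\ \le\ C\,\frac{\ln\beta}{\sqrt\beta}\qquad\text{for all }\beta\ge2 .
$$
*Moreover, $m_s(\beta)<m_*$ for every $\beta>0$.*

*(ii) If $O_*<\sqrt{O_T}$, then $\inf_{\beta\ge0}m(\beta)>0$.*

*Proof.* The lower bounds are Theorems 3.1 and 3.2. By Proposition 4.1 and Theorem 4.1, all admissible data satisfy $m_s(\beta)\le aw/L$.

Fix $\beta>0$ and let $\sigma\to0$. Then $N\to\infty$ while $L$ stays bounded, so Proposition 5.1 applies for every fixed $\theta\le\theta_0$. From $\nu_*=r(1-O_*)/(O_*-r^2)$ and (14),
$$
1+\frac1{r\nu_*}=\frac a{m_*},\qquad\frac\sigma k=\frac1{\nu_*}\Big(1+\frac{1-\nu_*^2}3\sigma^2+O(\sigma^4)\Big).
$$
Therefore
$$
\frac{aw}L\le m_*\,\frac{1+C\theta k^2}{1+ck^2},
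$$
which is less than $m_*$ if $\theta$ is small.

For large $\beta$, take $\theta=\theta_0$ and $\sigma=c'\sqrt\beta/\ln\beta$, with $c'$ small. Then $k\asymp1$, $N\asymp\beta$ and $L\asymp\sigma$. Proposition 5.1 applies and gives $m_s(\beta)\le C\beta^{-1/2}\ln\beta$. On bounded ranges of $\beta\ge2$, the bound $m_s(\beta)<m_*$ suffices. ∎

**Remark 5.1.** The same profiles are steady states in the boxes $(0,L)\times(0,h)^{d-1}$, $d=2,3$. They remain stable for small $h$, because each nonconstant transverse mode adds a damping of order at least $h^{-2}$ to every equation.

## 6. Conclusion

In the well-mixed model, strong cytokine clearance eliminates the bacteria and restores the untreated tumor. In a spatial tissue with $O_*>\sqrt{O_T}$, it permits stable states whose burden is of order $\beta^{-1/2}\ln\beta$. No choice of diffusion coefficients improves this order. By Theorem 3.1, for large $\beta$ these states carry less tumor than any steady state of the model without clearance.

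The result has several limits. It optimizes over diffusion coefficients, and the stability it establishes is local. The bacterial peak is exponentially high in $1/\varepsilon$, which is possible because the model has no bacterial carrying capacity. The parameters simulated in [1] have $g(1)>0$ and lie outside (H); raising the bacterial death rate there from $0.1$ to $0.175$ per day places them in case (i).

The borderline case $O_*=\sqrt{O_T}$ remains open, as does the least stable burden in wide two- and three-dimensional tissues.
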